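# Near-Tight Round Complexity of Parameter Convergence in Multi-player Monotone Games with Shared Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattathil, Zhang and Ozdaglar showed that optimistic natural policy gradient (NPG) finds the equilibrium softmax parameters of an entropy-regularized monotone game, to accuracy $\epsilon$, in $\tilde O(N\kappa\log(1/\epsilon))$ rounds. Here $N$ is the number of players, and $\kappa=L/\tau$ is the Euclidean Lipschitz constant of the game divided by the regularization weight. We ask how far this bound can be lowered. With $n$ actions per player and exact gradient feedback, the answer is governed by
$$d=\min\{\kappa,\ \sqrt{N\kappa},\ Nn\}.$$
Every randomized learning rule needs $\Omega(d\log(1/\epsilon)/\log d)$ rounds, provided that $d$ exceeds an absolute constant and $\epsilon\le d^{-5}$. A deterministic rule matches this up to logarithmic factors when the players share their feedback and computation between rounds is free. In this model, for $N\le\kappa\le Nn^2$, the factor $N\kappa$ can therefore be replaced by its square root and, up to logarithms, by nothing smaller. We prove analogous bounds for $\epsilon$-Nash equilibria of the unregularized game. Whether independent learners can attain the square-root rate remains open.

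## 1 Introduction

Policy gradient methods store and update parameters, while most of their guarantees in games concern policies or values. Pattathil, Zhang and Ozdaglar [1] argued that the parameters themselves should converge, and designed symmetric variants of NPG for which they do. Their most general static setting is an $N$-player monotone game over simplices, with an $L$-Lipschitz pseudo-gradient and entropy regularization of weight $\tau$. There, their method reduces the parameter error bound by a constant factor every $O(NL/\tau)$ rounds. It also finds an $\epsilon$-Nash equilibrium (NE) of the unregularized game in $\tilde O(N^2L/\epsilon)$ rounds.

One might expect the optimal bound to be $(L/\tau)\log(1/\epsilon)$, as it is for strongly monotone operators on a Euclidean space. The usual hard instances, however, use a fresh coordinate in every round, and coordinates are expensive on a simplex. If a player spreads its mass over $m$ actions, the entropy has curvature about $\tau m$ on those actions, which makes the problem easier. The more players there are, the more coordinates are available at a given curvature. We show that this trade-off determines the complexity.

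**Contributions.** Write $\kappa=L/\tau$ and $d(\kappa)=\min\{\kappa,\sqrt{N\kappa},Nn\}$. We count rounds of exact gradient feedback.

First, we prove a lower bound of $\Omega(d\log(1/\epsilon)/\log d)$ rounds, where $d=d(\kappa)$ is at least a constant and $\epsilon\le d^{-5}$ (Theorem 2). It holds for all randomized rules, independent or coordinated, and already for zero-sum games between two teams. For fixed $N$, $n$ and $\kappa$ it holds at arbitrarily small $\epsilon$, so it limits the linear rate itself.

Second, we give a rule that matches the lower bound within a factor $O(\log^2\kappa)$ once $\epsilon\le(\kappa N\log n)^{-5}$ (Theorem 5). It treats the players symmetrically and converges in the last iterate. Unlike NPG, it pools the players' feedback, and we do not bound its computation. No tuning of NPG gives the same improvement in relative error (Proposition 1).

Third, in the same model, an $\epsilon$-NE of the unregularized game takes $d(L/\epsilon)$ rounds up to logarithmic factors (Theorem 3 and Corollary 6).

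### 1.1 Related work

**Last-iterate convergence in regularized games.** Cen, Wei and Chi [2] proved linear policy convergence in entropy-regularized zero-sum games. The paper [1] extended this to parameters and to monotone games. The analysis of mirror prox by Cohen, Sidford and Tian [3], applied with the entropy, removes the factor $N$ and gives $\tilde O(\kappa\log(1/\epsilon))$ rounds with independent updates. Our lower bound shows that this is nearly optimal when $N\ge\kappa$. Our upper bound improves on it when $N\ll\kappa/\log\kappa$.

**Optimization in mismatched geometry.** Bullins, Guzmán, Martínez-Rubio and Molina [4] showed that Euclidean regularity over an $\ell_1$ ball permits faster rates than mirror descent. The closest work to our upper bound is by Loginov et al. [5]. For a Euclidean-Lipschitz monotone operator on an $\ell_1$ ball of radius $R$, they obtain weak gap $\tilde O(LR^2/T^2)$ after $T$ queries. They also prove a matching deterministic lower bound in dimension $\Omega(T)$.

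Taking $R=N$ in their rate already suggests a square root, and we claim no novelty for the use of level cuts in this geometry. We add a localization in KL divergence, which gives a linear rate for the parameters and controls each player's Nash gap. We also add randomized lower bounds in all of $N$, $n$, $\kappa$ and $\epsilon$. Our cuts come from the hybrid projection method of Solodov and Svaiter [6]. Our estimate for Steiner points adapts one of Bubeck et al. [7].

**Lower bounds for minimax optimization.** The chain constructions of [8, 9] need a dimension that grows with the number of rounds. Braverman, Hazan, Simchowitz and Woodworth [10] proved a nearly linear-in-dimension bound for randomized linear system solvers. We use their observation that queries cannot rule out a small singular value of a Gaussian matrix. Nesting hard instances at decreasing scales goes back to Nemirovski and Yudin [11] for convex minimization.

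**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\Delta$ for the simplex in $\mathbb R^n$, and $\mathcal Z=\Delta^N$. The entropy $\mathcal H$ and the divergence $\mathrm{KL}$ of profiles are summed over players, and the softmax is applied player by player. The orthogonal projection onto a subspace $U$ is $P_U$. The letters $c,C,C_1,C_2,k_0$ denote positive absolute constants, and $c,C$ may change between uses.

## 2 Motivation & Background

**Monotone games.** There are $N\ge2$ players with $n\ge2$ actions each. Player $i$ chooses $g_i\in\Delta$ and has a continuously differentiable cost $f_i(z)$, where $z=(g_1,\dots,g_N)$. The pseudo-gradient is $F(z)=[\nabla_{g_i}f_i(z)]_{i=1}^N$. We make the same assumption as [1, §5].

**Assumption 1.** For all $z,z'\in\mathcal Z$,
$$\langle F(z)-F(z'),z-z'\rangle\ge0,\qquad \|F(z)-F(z')\|\le L\|z-z'\|.$$

A profile is an *$\epsilon$-NE* if no player can lower its cost by more than $\epsilon$ by deviating. A game is *two-team zero-sum* if every $f_i$ equals $f$ or $-f$ for a single function $f$.

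**Policy parameterization & regularized game.** In the regularized game, player $i$ has cost $f_i-\tau\mathcal H(g_i)$. This game has a unique NE $z^\star$, characterized by
$$z^\star=\mathrm{softmax}(\theta^\star),\qquad \theta^\star:=-F(z^\star)/\tau;\tag{1}$$
see [1, §5.1]. The vector $\theta^\star$ is the limit of optimistic NPG.

**Learning rules.** In each round, a rule plays a profile $z\in\mathcal Z$ and observes $F(z)$. It knows $N,n,L,\tau$. Its plays and its final output may depend on all earlier feedback and on a random seed. Independent learners, each of which sees only its own block of $F$, are a special case.

Let $T_{\rm par}(\epsilon)$ be the least number of rounds in which some rule, on every game satisfying Assumption 1, outputs $\hat\theta$ with $\|\hat\theta-\theta^\star\|\le\epsilon$ with probability at least $2/3$. Define $T_{\rm NE}(\epsilon)$ in the same way for outputting an $\epsilon$-NE of the unregularized game.

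## 3 Warm-up: Limits of NPG-type Updates

Call a deterministic rule *smooth* if it satisfies two conditions:

- When all feedback is zero, it plays uniformly and outputs $\hat\theta=0$.
- Its plays and output are differentiable functions of the feedback at that point.

This covers the tabular methods of [1] started at $\theta=0$, with any predetermined stepsizes, momentum or optimism.

**Proposition 1.** *Let $N=n=2$. For every smooth rule that uses $T$ rounds, the supremum of $\|\hat\theta-\theta^\star\|/\|\theta^\star\|$, over zero-sum games satisfying Assumption 1 with $\theta^\star\neq0$, is at least $e^{-2T/\kappa}$.*

The proof, in Appendix A, is the classical polynomial argument (see [12] for its use in games). Smooth rules thus need $\Omega(\kappa)$ rounds per digit of relative accuracy, even in the smallest games. We next consider arbitrary rules.

## 4 Lower Bounds for Multi-player Monotone Games

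### 4.1 Parameter convergence

**Theorem 2.** *Suppose that $d:=d(\kappa)\ge C$ and $0<\epsilon\le d^{-5}$. Then*
$$T_{\rm par}(\epsilon)\ \ge\ c\,d\,\frac{\log(1/\epsilon)}{\log d}.$$
*This holds already for two-team zero-sum games. It also holds if $\hat\theta$ only needs to be within $\epsilon$ of some parameter vector that represents $z^\star$.*

To see where the square root comes from, give each player about $m$ relevant actions, so that the game has dimension $k\approx Nm$. The entropy then has curvature about $\tau m$, leaving a condition number of $\kappa/m$. A random bilinear problem whose dimension and condition number are both of order $k$ takes $\Omega(k)$ queries. Setting $\kappa/m\approx k$ gives $k\approx\sqrt{N\kappa}$.

A bilinear problem can be solved exactly in $O(k)$ queries, so it cannot supply the factor $\log(1/\epsilon)$. We therefore hide a new, independent problem in a small neighborhood of its solution, and repeat. Appendix B shows how to do this while keeping the game monotone, with a Lipschitz constant that does not depend on the number of repetitions.

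### 4.2 The unregularized game

**Theorem 3.** *Let $\lambda=L/\epsilon\ge2$, and suppose that $d(\lambda/\log\lambda)\ge C$. Then $T_{\rm NE}(\epsilon)\ge c\,d(\lambda/\log\lambda)$, already for two-team zero-sum games with quadratic costs.*

## 5 A Matching Algorithm

The algorithm keeps a profile $\bar z$ and a bound $\mathrm{KL}(z^\star\|\bar z)\le\delta$, and halves $\delta$ in each phase.

**Algorithm 1.** Play the uniform profile $\bar z$, and set $\delta=\delta_0:=\min\{N\log n,\|F(\bar z)\|^2/\tau^2\}$. If $\delta_0=0$, output $0$. Otherwise repeat the following phase.

1. Set $K_1=\{z\in\mathcal Z:\mathrm{KL}(z\|\bar z)\le\delta\}$.
2. For $t=1,2,\dots$, while $K_t\ne\emptyset$, play a center $z_t\in K_t$, and then play
$$z_t'=\arg\min_{z\in\mathcal Z}\ \langle F(z_t),z\rangle-\tau\mathcal H(z)+L\|z-z_t\|^2.$$
 Set $v_t=F(z_t')-F(z_t)+2L(z_t-z_t')$ and
$$K_{t+1}=\{z\in K_t:\langle v_t,z_t'-z\rangle\ge\tau\delta/2\}.$$
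3. Find a probability vector $\omega$ that minimizes $\max_{z\in K_1}\sum_t\omega_t\langle v_t,z_t'-z\rangle$.
4. Set $\bar z\leftarrow\sum_t\omega_tz_t'$ and $\delta\leftarrow\delta/2$. Play $\bar z$, and report $\theta=-F(\bar z)/\tau$.

The center is chosen in one of three ways, one for each term of $d(\kappa)$; see Appendix C. For the middle term it is the Steiner point, whose total movement is controlled by the Gaussian width of $K_1$. That width does not depend on the number of actions.

**Lemma 4.** *Let $\bar z\in\mathcal Z$ have positive entries, and let $\xi$ be a standard Gaussian vector. Then*
$$\mathbb E\max_{z\in\mathcal Z:\ \mathrm{KL}(z\|\bar z)\le\delta}\langle\xi,z-\bar z\rangle\le\sqrt{2N\delta}.$$

**Theorem 5.** *Let Assumption 1 hold and let $\kappa\ge2$. The centers can be chosen so that each phase takes at most*
$$C\min\{\kappa,\ \sqrt{N\kappa\log\kappa},\ Nn\log\kappa\}$$
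*rounds. After $j\ge1$ phases, $\|\theta-\theta^\star\|\le\kappa\sqrt{2^{-j}\delta_0}$, and every profile played later is within $8\sqrt{2^{-j}\delta_0}$ of $z^\star$. Consequently, for $0<\epsilon<1$,*
$$T_{\rm par}(\epsilon)\le C\,d(\kappa)\log\kappa\,\log\frac{\kappa N\log n}{\epsilon}.$$

The proof also gives $\sqrt{\delta_0}\le(1+\kappa)\|\theta^\star\|$. Algorithm 1 therefore reduces the relative error of Proposition 1 at the same linear rate.

**Corollary 6.** *For $0<\epsilon\le L/2$,*
$$T_{\rm NE}(\epsilon)\le C\,d(L/\epsilon)\,\log n\,\log^2\frac{NL\log n}{\epsilon}.$$

## 6 Concluding Remarks

With shared exact feedback and polynomially small error, the cost of parameter convergence per digit of accuracy has three regimes, up to logarithmic factors. It is $\kappa$ when $\kappa\le N$, it is $\sqrt{N\kappa}$ when $N\le\kappa\le Nn^2$, and it is $Nn$ beyond that. Independent learners attain the first rate, and we do not know whether they can attain the other two. Closing the logarithmic gap, and treating Markov games and function approximation, are also open.

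## A Missing Proofs in §3

Let $e=(1,-1)/\sqrt2$, $x=\langle e,g_1\rangle$ and $y=\langle e,g_2\rangle$. Take $f_1=-f_2=\sigma xy-ax$ with $|\sigma|\le L$. Then $F=((\sigma y-a)e,-\sigma xe)$ satisfies Assumption 1.

Identify $(u_1e,u_2e)$ with the complex number $u_1+\mathrm iu_2$, so that $F=-\mathrm i\sigma(x+\mathrm iy)-a$. We have $\langle e,\mathrm{softmax}(ue)\rangle=u/2+O(u^3)$. Equation (1) and the implicit function theorem therefore give
$$\theta^\star=\frac{a}{\tau-\mathrm i\sigma/2}+o(a)\qquad(a\to0).$$

At $a=0$, a smooth rule sees only zero feedback. By the chain rule and induction, the derivative at $a=0$ of the feedback in round $t$ is a polynomial in $\sigma$ of degree less than $t$. Hence
$$\langle e,\hat\theta_1\rangle+\mathrm i\langle e,\hat\theta_2\rangle=a\,q(\sigma)+o(a)$$
for a complex polynomial $q$ of degree less than $T$. The limit inferior of the relative error as $a\to0$ is thus at least $|Q(\sigma)|$, where $Q(\sigma)=1-(\tau-\mathrm i\sigma/2)q(\sigma)$.

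Bernstein's growth inequality states that a polynomial of degree at most $T$ satisfies
$$|Q(\mathrm iLs)|\le\big(|s|+\sqrt{1+s^2}\big)^T\max_{[-L,L]}|Q|\qquad(s\in\mathbb R).$$
Since $Q(-2\mathrm i\tau)=1$ and $|s|+\sqrt{1+s^2}\le e^{|s|}$, the maximum is at least $e^{-2T/\kappa}$. ∎

## B Missing Details and Proofs in §4

Throughout this appendix, $k\ge k_0$ for a sufficiently large absolute constant $k_0$.

### B.1 One scale

Fix $\alpha=1/400$ and $M=20000$. Let $\Gamma_\ell$ denote an $\ell\times\ell$ matrix with independent standard Gaussian entries. Edelman [13] proved that, for each $s>0$,
$$\mathbb P\big(\sqrt\ell\,\sigma_{\min}(\Gamma_\ell)\le s\big)\to1-e^{-s-s^2/2}\qquad(\ell\to\infty).\tag{2}$$

Let $A=M\sqrt k\,\Gamma_k$, and let $\beta\in\mathbb R^k$ be an independent standard Gaussian vector. Define
$$S_A=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad \zeta=(\zeta_x,\zeta_y)=(I+S_A)^{-1}(\beta,0).$$
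Skew-symmetry gives $\|(I+S_A)^{-1}\|\le1$. Direct calculation gives
$$(I+AA^\top)\zeta_x=\beta,\qquad (I+A^\top A)\zeta_y=A^\top\beta,\qquad \|\zeta\|^2=\beta^\top(I+AA^\top)^{-1}\beta.\tag{3}$$

In particular, $\|\zeta\|\le\|A^{-1}\beta\|$. The number $1/\|\Gamma_k^{-1}e_1\|$ is the distance from the first row of $\Gamma_k$ to the span of the other rows. It is therefore distributed as $|\gamma|$, where $\gamma\sim\mathcal N(0,1)$. By rotation invariance, with $\gamma$ independent of $\beta$,
$$\mathbb P(\|\zeta\|>s)\le\mathbb P\Big(|\gamma|<\frac{\|\beta\|}{sM\sqrt k}\Big)\le\frac1{Ms}.\tag{4}$$

Put $\Lambda=3Mk$. Call $(A,\beta)$ *regular* if $\|A\|\le\Lambda$ and $\|\beta\|\le2\sqrt k$. By standard Gaussian norm bounds, the probability of regularity tends to one as $k\to\infty$.

A *product query* $(u_x,u_y)$ returns $(Au_y,A^\top u_x)$.

**Lemma 7.** *Consider a randomized procedure that knows $\beta$, makes at most $k/4$ product queries, and then either abstains or outputs a vector $\hat\zeta$. Let $\mathrm{Err}$ be the event that it gives an output with $\|\hat\zeta-\zeta\|>\alpha$. Then*
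$$\mathbb P(\text{output})\le0.06+3M\,\mathbb P(\mathrm{Err}).$$

*Proof.* Let $\mathcal S=\{\sigma_{\min}(A)\le1\}$. By (2), $\mathbb P(\mathcal S)\le2/M$. The *transcript* consists of the seed, $\beta$, the queries and the answers. We first show that
$$\mathbb P(\mathcal S\mid\text{transcript})\ge\frac1{2M}.\tag{5}$$

Let $U$ and $V$ be the spans of the queried vectors $u_x$ and $u_y$, respectively. Each query reveals a linear function of a Gaussian matrix, chosen on the basis of earlier answers, and leaves the orthogonal component independent. By induction, the conditional law of $A$ given the transcript is that of
$$P_UA+P_{U^\perp}AP_V+P_{U^\perp}A'P_{V^\perp}.$$
Here the first two terms are known, and $A'$ is an independent copy of $A$.

Let $W=U+AV$ and $\ell=k-\dim W\ge k/2$. Condition also on $P_WA$. The remaining part $P_{W^\perp}A$ still has the law of $P_{W^\perp}A'P_{V^\perp}$. Choose an $\ell$-dimensional subspace $X\subseteq\ker(P_WA)$. On $X$, the matrix $A$ acts as $P_{W^\perp}A'P_{V^\perp}$.

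If $P_{V^\perp}$ is not injective on $X$, then $A$ is singular. Otherwise, $P_{V^\perp}$ maps $X$ onto an $\ell$-dimensional space without increasing norms. Then $\sigma_{\min}(A)$ is at most a variable distributed as $M\sqrt k\,\sigma_{\min}(\Gamma_\ell)$. Applying (2) with $s=1/(\sqrt2M)$ proves (5).

On $\mathcal S$, let $u$ be a unit left singular vector for $\sigma_{\min}(A)$. It is independent of $\beta$, and (3) gives $\|\zeta\|^2\ge\langle u,\beta\rangle^2/2$. Thus
$$\mathbb P(\mathcal S,\ \|\zeta\|\le3\alpha)\le\frac2M\,\mathbb P(|\gamma|\le3\sqrt2\alpha)\le\frac{8\alpha}M.$$

Let $\mathcal T$ be the event that the procedure outputs a vector of norm at most $2\alpha$. This event is determined by the transcript, so (5) gives
$$\frac{\mathbb P(\mathcal T)}{2M}\le\mathbb P(\mathcal T\cap\mathcal S)\le\frac{8\alpha}M+\mathbb P(\mathrm{Err}).$$
Any output implies $\mathcal T$, $\mathrm{Err}$ or $\|\zeta\|>\alpha$. By (4),
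$$\mathbb P(\text{output})\le16\alpha+\frac1{M\alpha}+(2M+1)\,\mathbb P(\mathrm{Err}),$$
which proves the lemma. ∎

### B.2 Nesting the scales

For a function $\Psi(x,y)$ on $\mathbb R^k\times\mathbb R^k$, write $w=(x,y)$ and $G_\Psi=(\nabla_x\Psi,-\nabla_y\Psi)$.

**Lemma 8.** *For each integer $J\ge1$, there is a random continuously differentiable function $\Psi$ with the following properties.*

*(a) $G_\Psi$ is $5C_1k$-Lipschitz, and $w\mapsto G_\Psi(w)+w/2$ is monotone.*

*(b) The equation $w+G_\Psi(w)=0$ has a solution $w^\star$ with $\|w^\star\|\le1/2$.*

*(c) A randomized algorithm making at most $kJ/20-1$ queries to $G_\Psi$ outputs a point within $k^{-5J}$ of $w^\star$ with probability at most $1/5$.*

*Proof.* **Construction.** Draw independent pairs $(A_j,\beta_j)$, $j=1,\dots,J$, as in §B.1, each conditioned on being regular. Let $\zeta_j$ be the corresponding solutions. Set $A_0=0$, $o_1=0$, and
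$$b_j=\frac{\beta_j}{8\sqrt k},\qquad r_j=k^{-5(j-1)},\qquad o_{j+1}=o_j+\frac{r_j\zeta_j}{8\sqrt k}.$$
Then $\|b_j\|\le1/4$ and $\|o_{j+1}-o_j\|\le r_j/4$. Write $o_j=(o_j^x,o_j^y)$.

Let $\chi$ be a smooth radial function on $\mathbb R^k$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. With a fixed radial profile, its value, gradient and Hessian are bounded independently of $k$. Put
$$B_j(x,y)=\chi(x)\chi(y)\big[x^\top(A_j-A_{j-1})y-b_j^\top x\big].$$
By the product rule, $\|\nabla^2B_j\|\le H:=C_1k$ for a suitable $C_1\ge3M$.

To compensate for the curvature created by the cutoffs, define $\psi(x)=\psi_0(\|x\|)$, where
$$\psi_0'(s)=\begin{cases}0,&s\le1/2,\\ 2H(s-1/2),&1/2\le s\le2,\\ \max\{3H-(s-2)/2,\ 0\},&s\ge2.\end{cases}$$
The eigenvalues of $\nabla^2\psi$ are $\psi_0''(s)$ and $\psi_0'(s)/s$. Almost everywhere they lie in $[-1/2,2H]$, and they are at least $H$ when $1<s<2$. The gradient of $\psi$ vanishes outside radius $R:=2+6H$.

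Finally, set
$$\Psi_j(x,y)=B_j(x,y)+\psi(x)-\psi(y),\qquad \Psi(w)=\sum_{j=1}^Jr_j^2\,\Psi_j\Big(\frac{w-o_j}{r_j}\Big).$$
Since $Rk^{-5}\le1/4$,
$$\|x-o_{j+1}^x\|\le Rr_{j+1}\quad\Longrightarrow\quad\|x-o_j^x\|\le r_j/2,\tag{6}$$
and the same holds for $y$.

**Proof of (a).** The gradient of $\Psi$ is Lipschitz, being a finite sum of Lipschitz maps. It therefore suffices to bound the Hessian almost everywhere.

The block $\nabla^2_{xx}B_j$ vanishes unless $1\le\|x\|\le2$, where $\nabla^2\psi(x)\succeq HI$. Hence $-I/2\preceq\nabla^2_{xx}\Psi_j\preceq3HI$. The $xx$ block of the $j$th summand of $\Psi$ is supported in the shell $r_j/2\le\|x-o_j^x\|\le Rr_j$. By (6), these shells have disjoint interiors, so
$$-I/2\preceq\nabla^2_{xx}\Psi\preceq3HI.$$
The same bounds hold for $-\nabla^2_{yy}\Psi$.

For the mixed block, let $j$ be the largest index for which both $\|x-o_j^x\|$ and $\|y-o_j^y\|$ are at most $2r_j$. If there is no such index, the block is zero. Summands after the $j$th contribute nothing. By (6), each summand $i<j$ contributes exactly $A_i-A_{i-1}$, and these contributions add up to $A_{j-1}$. The mixed block thus has norm at most $\Lambda+H\le2H$.

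It follows that $\|\nabla^2\Psi\|\le5H$. The symmetric part of the Jacobian of $G_\Psi$ is $\mathrm{diag}(\nabla^2_{xx}\Psi,-\nabla^2_{yy}\Psi)\succeq-I/2$, which gives monotonicity.

**Proof of (b).** Suppose both blocks of $w-o_J$ have norm at most $r_J/2$. By (6), the $j$th summand contributes $(S_{A_j}-S_{A_{j-1}})(w-o_j)-r_j(b_j,0)$ to $G_\Psi(w)$. This equals
$$(I+S_{A_j})(w-o_{j+1})-(I+S_{A_{j-1}})(w-o_j).$$
Summing gives $w+G_\Psi(w)=(I+S_{A_J})(w-o_{J+1})$. So $w^\star=o_{J+1}$ is a solution, and $\|w^\star\|\le\sum_jr_j/4\le1/2$.

**Proof of (c).** Treat the output as one more query. Say that a query *reaches level $j$* if $\|x-o_j^x\|\le Rr_j$ or $\|y-o_j^y\|\le Rr_j$. Let $t_1=1$. For $2\le j\le J+1$, let $t_j$ be the index of the first query that reaches level $j$, or $\infty$ if there is none.

By (6), the $t_j$ are nondecreasing, and answers before time $t_j$ involve only summands $i<j$. Hence $t_j$, and the run up to the choice of query $t_j$, are determined by the seed and the first $j-1$ pairs. Fix these data, and suppose that $t_j<\infty$. We claim that the conditional probability of $t_{j+1}-t_j<k/10$ is at most $1/10$.

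To prove this, we build a procedure for Lemma 7 in which $(A,\beta)$ plays the role of the $j$th pair. It continues the run from query $t_j$ for at most $\lceil k/10\rceil$ queries. For each query $w$, it sets $u=8\sqrt k\,(w-o_j)/r_j$. With two product queries, it computes the candidates
$$(u_x,\ A^\top u_x)\qquad\text{and}\qquad(\beta-Au_y,\ u_y),$$
together with their residuals in the equation $(I+S_A)\zeta=(\beta,0)$. By (3), the residuals have norms
$$\|(I+AA^\top)(u_x-\zeta_x)\|\qquad\text{and}\qquad\|(I+A^\top A)(u_y-\zeta_y)\|.$$
If one of these is at most $\alpha$, the procedure outputs that candidate. Otherwise it answers the query using the first $j$ summands of $\Psi$, for which it needs only $\beta$, $Au_y$ and $A^\top u_x$. If no candidate is ever accepted, it abstains.

The procedure uses at most $k/4$ product queries. It never errs, because $\|(I+S_A)^{-1}\|\le1$. By Lemma 7, it gives an output with probability at most $0.06$.

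If $(A,\beta)$ is regular, the simulation is exact until a query reaches level $j+1$. At such a query, one residual is at most
$$(1+\Lambda^2)\,8\sqrt k\,Rk^{-5}=O(k^{-3/2})\le\alpha,$$
so the procedure gives an output. The probability in the claim is therefore at most $0.06/\mathbb P(\text{regular})\le1/10$.

Call $j\le J$ *short* if $t_j<\infty$ and $t_{j+1}-t_j<k/10$. The expected number of short indices is at most $J/10$. An output within $r_{J+1}=k^{-5J}$ of $w^\star$ reaches level $J+1$. In that case $t_{J+1}\le kJ/20$, and at least $J/2$ indices are short. Markov's inequality bounds the probability of this by $1/5$. ∎

### B.3 Proof of Theorem 2

**Coordinates.** Given a budget $s\ge1$, let
$$N'=\min\{\lfloor N/2\rfloor,\lfloor s\rfloor\},\qquad m=\min\{\lfloor n/2\rfloor,\lfloor\sqrt{s/N'}\rfloor\},\qquad k=N'm.$$
Since $N'\ge\min\{N,s\}/3$ and $m\ge\min\{n/3,\tfrac12\sqrt{s/N'}\}$, we have
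$$N'm^2\le s,\qquad d(s)/9\le k\le d(s).\tag{7}$$

Let $p_0=1/(2m)$ if $n=2m$, and $p_0=1/(4m)$ otherwise. Let $p\in\mathcal Z$ give probability $p_0$ to each of the first $2m$ actions of every player, and spread any remaining mass evenly over the other actions.

Call the first $2m$ actions of the first $2N'$ players *active*. Let $E$ be the $Nn\times2k$ matrix with orthonormal columns
$$(e_{i,2a-1}-e_{i,2a})/\sqrt2,\qquad i\le2N',\ a\le m.$$
The columns with $i\le N'$ correspond to $x$. Those with $i\in\mathcal Y:=\{N'+1,\dots,2N'\}$ correspond to $y$. Note that $E^\top p=0$.

**The game.** Take $s=\kappa/C_2$, with $C_2\ge1$ chosen below. By (7), $c\,d\le k\le d$, so $k\ge k_0$ when $d$ is large enough. Let $\mu=4\tau/p_0\le16\tau m$. Define a function $\varphi$ on $\mathbb R$, up to a constant, by
$$\varphi''(t)=\mu-\frac{\tau}{\max\{t,p_0/2\}},\qquad\varphi'(p_0)=-\tau\log p_0.$$
Then $\mu/2\le\varphi''\le\mu$, and
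$$\varphi'(t)+\tau\log t=\mu(t-p_0)\qquad\text{for }t\ge p_0/2.\tag{8}$$

Let $u_i(g_i)$ be the sum of $\varphi(g_{ia})$ over the active actions of player $i$ and of $-\tau g_{ia}\log p_{ia}$ over its other actions. With $\Psi$ from Lemma 8, set
$$f(z)=\mu p_0^2\,\Psi(E^\top z/p_0)+\sum_{i\notin\mathcal Y}u_i(g_i)-\sum_{i\in\mathcal Y}u_i(g_i).$$
Players outside $\mathcal Y$ have cost $f$, and players in $\mathcal Y$ have cost $-f$. Thus
$$F(z)=[\nabla u_i(g_i)]_{i=1}^N+\mu p_0\,E\,G_\Psi(E^\top z/p_0).$$

The first term is $\mu/2$-strongly monotone in the active coordinates and constant in the others. Together with Lemma 8(a), this makes $F$ monotone. Its Lipschitz constant is at most
$$\mu(1+5C_1k)\le C_2\tau N'm^2\le L$$
for a suitable $C_2$. So Assumption 1 holds, and each round can be simulated by one query to $G_\Psi$.

**The equilibrium.** Let $z^\star=p+p_0Ew^\star$. Since $\|w^\star\|\le1/2$, this profile lies in $\mathcal Z$, and its active coordinates are at least $p_0/2$. By (8),
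$$F(z^\star)+\tau\log z^\star=\mu p_0E\big(w^\star+G_\Psi(w^\star)\big)=0.$$
Hence $z^\star$ is the regularized NE.

The two actions in a pair have probabilities $p_0(1\pm w_a^\star/\sqrt2)$. Every $\theta$ with $\mathrm{softmax}(\theta)=z^\star$ therefore satisfies, coordinatewise,
$$w^\star=\sqrt2\tanh\big(E^\top\theta/\sqrt2\big).$$
The right side is a $1$-Lipschitz function of $\theta$. An $\epsilon$-accurate parameter thus gives an $\epsilon$-accurate estimate of $w^\star$.

Take $J=\lfloor\log(1/\epsilon)/(5\log k)\rfloor$. Then $J\ge1$ and $\epsilon\le k^{-5J}$. By Lemma 8(c), a rule that succeeds with probability $2/3$ needs more than $kJ/20-1\ge c\,d\log(1/\epsilon)/\log d$ rounds. ∎

### B.4 Proof of Theorem 3

Use the coordinates of §B.3 with budget $s=c_0\lambda/\log\lambda$, where $c_0$ is a small absolute constant. Draw $(A,\beta)$ as in §B.1, without conditioning. Set
$$\mu=\frac L{1+\Lambda},\qquad r=\frac{p_0}{300}\sqrt{\frac k{\log k}}.$$
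With $(x,y)=E^\top z$, let
$$f(z)=\mu\Big[x^\top Ay-r\beta^\top x+\tfrac12\sum_{i\notin\mathcal Y}\|g_i-p_i\|^2-\tfrac12\sum_{i\in\mathcal Y}\|g_i-p_i\|^2\Big].$$
Assign the costs $\pm f$ as before. Then
$$F(z)=\mu\big[z-p+E\big(S_AE^\top z-r(\beta,0)\big)\big].$$
This operator is monotone, and it is $L$-Lipschitz when $(A,\beta)$ is regular. It vanishes at $z^\circ=p+rE\zeta$.

The law of each of $\zeta_x$ and $\zeta_y$ is rotation invariant. By concentration on the sphere, $\|\zeta\|_\infty\le3\sqrt{\log k/k}\,\|\zeta\|$ with probability tending to one. Together with (4) at the threshold $100$, this gives
$$\mathbb P(z^\circ\notin\mathcal Z)\le\mathbb P(r\|\zeta\|_\infty>p_0)\le\frac1{50M}.$$

Suppose that $z^\circ\in\mathcal Z$ and that $\hat z$ is an $\epsilon$-NE. Each $f_i$ is quadratic in $g_i$ with Hessian $\mu I$. Compare $\hat z_i$ with the deviation $z_i^\circ$, and sum over the first $2N'$ players. The skew-symmetric terms cancel, leaving
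$$2N'\epsilon\ge\sum_{i\le2N'}\Big[\langle F_i(\hat z),\hat z_i-z_i^\circ\rangle-\frac\mu2\|\hat z_i-z_i^\circ\|^2\Big]=\frac\mu2\sum_{i\le2N'}\|\hat z_i-z_i^\circ\|^2.$$
Therefore $\hat\zeta=E^\top\hat z/r$ satisfies
$$\|\hat\zeta-\zeta\|^2\le\frac{4N'\epsilon}{\mu r^2}\le\frac{CN'm^2\log k}{\lambda}\le\alpha^2.$$
The last step uses (7), $k\le\lambda$, and a small enough $c_0$.

Now suppose that a rule finds an $\epsilon$-NE with probability $2/3$ in at most $k/4-1$ rounds. Simulate it with one product query per round, abstaining if its next move is undefined. Use one more query to compute $F(\hat z)$. This value determines every player's gain from every deviation, so we can test whether $\hat z$ is an $\epsilon$-NE. Output $\hat\zeta$ if it is, and abstain otherwise.

This procedure has $\mathbb P(\mathrm{Err})\le1/(50M)$, so Lemma 7 gives $\mathbb P(\text{output})\le0.12$. But it gives an output with probability at least $\frac23\mathbb P(\text{regular})>0.12$, a contradiction. The theorem follows from (7). ∎

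## C Missing Details and Proofs in §5

### C.1 Proof of Lemma 4

For $s>0$, the Gibbs variational inequality gives
$$s\langle\xi,z\rangle\le\mathrm{KL}(z\|\bar z)+\sum_{i=1}^N\log\sum_a\bar z_{ia}e^{s\xi_{ia}}.$$
By Jensen's inequality, each logarithm has expectation at most $s^2/2$. Since $\mathbb E\langle\xi,\bar z\rangle=0$, the width is at most $\delta/s+Ns/2$. Take $s=\sqrt{2\delta/N}$. ∎

### C.2 Proof of Theorem 5

A vector $u$ with zero sum satisfies $\|u\|^2\le\|u\|_1^2/2$. Pinsker's inequality, applied to each player, therefore gives
$$\|z-z'\|^2\le\mathrm{KL}(z\|z').\tag{9}$$
By (1), $F(z^\star)+\tau\log z^\star$ is constant on each player's block. Monotonicity then gives, for every $z\in\mathcal Z$ with positive entries,
$$\langle F(z)+\tau\log z,\ z-z^\star\rangle\ge\tau\langle\log z-\log z^\star,z-z^\star\rangle\ge\tau\,\mathrm{KL}(z^\star\|z).\tag{10}$$

**Initialization.** For uniform $\bar z$, inequalities (9) and (10) yield $\mathrm{KL}(z^\star\|\bar z)\le\|F(\bar z)\|^2/\tau^2$. This divergence is also at most $N\log n$, so it is at most $\delta_0$. Since the softmax is $1$-Lipschitz,
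$$\|F(\bar z)\|\le\|F(z^\star)\|+L\|z^\star-\bar z\|\le(\tau+L)\|\theta^\star\|.$$
Hence $\sqrt{\delta_0}\le(1+\kappa)\|\theta^\star\|$.

**Each phase halves the divergence bound.** Suppose that $z^\star\in K_1$. The entropy term forces $z_t'$ to have positive entries. Its optimality condition says that $v_t$ and $F(z_t')+\tau\log z_t'$ differ by a constant on each block. By (10),
$$\langle v_t,z_t'-z^\star\rangle\ge\tau\,\mathrm{KL}(z^\star\|z_t').\tag{11}$$
When the loop ends, $\max_{z\in K_1}\min_t\langle v_t,z_t'-z\rangle<\tau\delta/2$. By the minimax theorem, the weights in step 3 satisfy
$$\sum_t\omega_t\langle v_t,z_t'-z^\star\rangle<\tau\delta/2.$$
Inequality (11) and convexity of KL give $\mathrm{KL}(z^\star\|\sum_t\omega_tz_t')<\delta/2$.

**Each cut is deep.** Put $s_t=\|z_t-z_t'\|$. The Lipschitz condition gives
$$\|v_t\|\le3Ls_t,\qquad\langle v_t,z_t-z_t'\rangle\ge Ls_t^2.\tag{12}$$
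If $z\in K_{t+1}$, then $s_t>0$ and
$$3Ls_t\|z_t-z\|\ge\langle v_t,z_t-z\rangle\ge Ls_t^2+\tau\delta/2\ge s_t\sqrt{2L\tau\delta}.$$
Thus
$$\|z_t-z\|\ge\rho:=\tfrac13\sqrt{2\delta/\kappa}\qquad\text{for all }z\in K_{t+1}.\tag{13}$$

**The number of cuts.** The sets $K_t$ are compact and convex. By (9), they lie in the ball of radius $\sqrt\delta$ about $\bar z$. Suppose that $K_{q+1}\neq\emptyset$. We bound $q$ for three choices of center, and the algorithm uses the choice with the smallest bound.

*(i) Projection.* Let $z_t$ be the point of $K_t$ nearest to $\bar z$. The projection inequality and (13) give $\|z_{t+1}-\bar z\|^2\ge\|z_t-\bar z\|^2+\rho^2$. Hence $q\le\delta/\rho^2=9\kappa/2$.

*(ii) Steiner point.* Let $h_t(\xi)=\max_{z\in K_t}\langle\xi,z-\bar z\rangle$. For standard Gaussian $\xi$, set
$$z_t=\bar z+\mathbb E\nabla h_t(\xi)=\bar z+\mathbb E[\xi\,h_t(\xi)].$$
The two expressions agree by Gaussian integration by parts. The first is an average of maximizers, so $z_t\in K_t$.

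For $t\le q$, the function $Y=h_t-h_{t+1}$ is nonnegative and $2\sqrt\delta$-Lipschitz. The Gaussian Poincaré inequality gives $(\mathbb EY^2)^{1/2}\le\mathbb EY+2\sqrt\delta$. Let $\gamma$ be the component of $\xi$ in the direction of $z_t-z_{t+1}$. For $a\ge0$, we have $\mathbb E(\gamma-a)_+^2\le e^{-a^2/2}$. By (13) and Cauchy–Schwarz,
$$\rho\le\mathbb E[\gamma Y]\le a\,\mathbb EY+e^{-a^2/4}\big(\mathbb EY+2\sqrt\delta\big).$$

Take $a=\sqrt{2\log(72\kappa)}$, so that $2\sqrt\delta\,e^{-a^2/4}=\rho/2$. Then
$$\mathbb Eh_t-\mathbb Eh_{t+1}\ge\frac{\rho}{2(a+1)}.$$
We have $\mathbb Eh_{q+1}\ge0$, and Lemma 4 gives $\mathbb Eh_1\le\sqrt{2N\delta}$. Hence $q\le6(a+1)\sqrt{N\kappa}$.

*(iii) Centroid.* Let $\tilde K_t$ be the closed $\rho/3$-neighborhood of $K_t$ in $\mathbb R^{Nn}$. Let $z_t$ be the point of $K_t$ nearest to the centroid of $\tilde K_t$. That centroid is within $\rho/3$ of $z_t$, so by (13) it lies outside $\tilde K_{t+1}$.

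Grünbaum's theorem [14] states that any half-space containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. Thus $\mathrm{vol}(\tilde K_{t+1})\le(1-1/e)\,\mathrm{vol}(\tilde K_t)$. Each $\tilde K_t$ contains a ball of radius $\rho/3$ and lies in a ball of radius $\sqrt\delta+\rho/3$. Comparing volumes gives $q\le CNn\log\kappa$.

A phase uses two rounds per cut and one further round, which proves the bound on its length.

**Convergence.** After $j$ phases, $\delta=2^{-j}\delta_0$. By (1) and (9),
$$\|\theta-\theta^\star\|\le\kappa\|\bar z-z^\star\|\le\kappa\sqrt\delta.$$
It therefore suffices to run $\lceil\log_2(\kappa^2N\log n/\epsilon^2)\rceil$ phases.

Within a phase, $\|z_t-z^\star\|\le2\sqrt\delta$. By (11) and (12),
$$0\le\langle v_t,z_t'-z^\star\rangle\le3Ls_t\|z_t-z^\star\|-Ls_t^2.$$
So $s_t\le3\|z_t-z^\star\|$, and $\|z_t'-z^\star\|\le8\sqrt\delta$. ∎

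### C.3 Proof of Corollary 6

Take $\tau=\epsilon/(2\log n)$, so that $\kappa\ge2$ and $d(\kappa)\le2\log n\cdot d(L/\epsilon)$. Use Theorem 5 to find $\theta$ with $\|\theta-\theta^\star\|\le\epsilon/(5L)$, and output $z=\mathrm{softmax}(\theta)$.

Then $F(z)=-\tau\theta+e$, where
$$\|e\|\le(\tau+L)\|\theta-\theta^\star\|\le0.3\,\epsilon.$$
Monotonicity makes $f_i$ convex in $g_i$. Hence, for every $g\in\Delta$,
$$f_i(z)-f_i(g,z_{-i})\le\langle F_i(z),z_i-g\rangle\le\tau\langle\log z_i,\ g-z_i\rangle+\sqrt2\,\|e\|.$$
The first term on the right is at most $\tau\mathcal H(z_i)\le\tau\log n=\epsilon/2$, and the second is less than $\epsilon/2$. So $z$ is an $\epsilon$-NE, and Theorem 5 gives the stated number of rounds. ∎
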